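# The Second-Order Price of Adversarial Robustness in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for $K$-armed bandits that knows neither the regime nor the horizon and has regret at most $9\sqrt{Kt}$ against adaptive adversaries. When the losses are stochastic, it plays each suboptimal arm $a$ at most
$$\frac{\ln t+\frac12\ln\ln t}{D(a)}+O(1)$$
times in expectation, where $D(a)$ is the divergence in the asymptotic lower bound of Burnetas and Katehakis. This holds for loss distributions on $[0,1]$ with positive means and for any number of best arms. We also show that the term $\frac12\ln\ln t$ is the exact price of robustness. If an algorithm has regret $O(t^\alpha)$ against adaptive adversaries for some $\alpha<1$, then it can improve on our bound by a given diverging amount only on a null set of Bernoulli instances. For purely stochastic algorithms the corresponding term can be negative. The algorithm lets each arm pay for its rounds out of play with the proceeds of a bet. The lower bound extracts such a bet from every robust algorithm.

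## 1. Introduction

Seldin & Slivkins (2014) showed that one anytime algorithm can serve both stochastic and adversarial bandits. Their EXP3++ has regret at most $4\sqrt{Kt\ln K}$ against oblivious adversaries. On stochastic instances with gaps $\Delta(a)$ its regret is $O(\sum_a\ln^3t/\Delta(a))$ plus a problem-dependent constant. The algorithms of Bubeck & Slivkins (2012) and Auer & Chiang (2016) also cover both regimes, but need the horizon.

The stochastic guarantee has been sharpened several times. Seldin & Lugosi (2017) reduced the power of the logarithm to two. The Tsallis-INF algorithm of Zimmert & Seldin (2021) attains the optimal orders $\sqrt{Kt}$ and $\sum_a\ln t/\Delta(a)$. Later work refined its analysis (Masoudian & Seldin, 2021), allowed several best arms (Ito, 2021), and introduced the variances (Ito et al., 2022). These bounds exceed the asymptotic lower bound (Lai & Robbins, 1985; Burnetas & Katehakis, 1996) by at least a constant factor. A recent preprint (arXiv:2612.50118) studies the exact leading constant for corrupted Gaussian bandits.

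Without an adversary the picture is finer. The optimal number of plays of arm $a$ is $\ln t/D(a)$ *minus* a term of order $\ln\ln t$ (Honda & Takemura, 2015; Garivier et al., 2019; 2022). We determine what happens at this scale when an adversarial guarantee is required: the second term changes sign, and its coefficient is $1/(2D(a))$. Our upper bound has a bounded remainder, and our lower bound matches it up to a bounded remainder on average over instances. Robustness therefore has an unbounded cost in the stochastic regime, although the leading term does not show it.

Several ingredients come from earlier work. Adding arm-specific exploration to an adversarial algorithm is the idea of EXP3++. Using the deficit of a bad arm to justify sampling it rarely goes back to Bubeck & Slivkins (2012) and Auer & Chiang (2016). Honda & Takemura (2011) and Maillard (2011) sample an arm with probability exponentially small in the evidence against it. Agrawal et al. (2021) and Orabona & Jun (2024) relate that evidence to portfolio selection, and we use the universal portfolio of Cover & Ordentlich (1996). We also use the specialists reduction of Freund et al. (1997) and a form of regret balancing (Abbasi-Yadkori et al., 2020). The last step of the lower bound is the redundancy argument of universal coding (Rissanen, 1984). The new point is a two-way link between adversarial regret and the wealth of a bettor that loses only an additive constant in the logarithm of the wealth.

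## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the environment fixes losses $\ell_t^a\in[0,1]$, and the algorithm draws an arm $A_t$ and observes only $\ell_t^{A_t}$. The regret is
$$R(t)=\max_a\mathbb E\Big[\sum_{s=1}^t\big(\ell_s^{A_s}-\ell_s^a\big)\Big].$$

**Adversarial regime.** The losses of round $t$ may depend on earlier actions and losses and on the adversary's own randomness. This is the model of Zimmert & Seldin (2021). It contains the oblivious model of Seldin & Slivkins (2014).

**Stochastic regime.** The losses are independent, and those of arm $a$ are copies of a variable $\ell^a$ with mean $\mu(a)$. Put $\mu^*=\min_a\mu(a)$ and $\Delta(a)=\mu(a)-\mu^*$, and let $\Delta$ be the smallest positive gap. If $N_t(a)$ counts the plays of $a$ in the first $t$ rounds, then $R(t)=\sum_a\Delta(a)\mathbb E[N_t(a)]$.

For $\mu^*>0$ and a suboptimal arm $a$, define
$$D(a)=\max_{v\in[0,1]}\mathbb E\ln\Big(1-v+v\frac{\ell^a}{\mu^*}\Big),\tag{1}$$
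and let $v(a)$ be the maximizer. By Honda & Takemura (2010), $D(a)$ is the infimum of the KL divergence from the law of $\ell^a$ to laws on $[0,1]$ with mean below $\mu^*$. For Bernoulli losses it equals $\mathrm{kl}(\mu(a),\mu^*)$. Our proofs use only (1).

**Notation.** The letter $C$ denotes finite constants that may change from line to line. They may depend on the instance, and in the lower bound on the parameters of the theorem, but never on time.

## 3. Main Results

Our algorithm, BET-INF, keeps some arms *asleep* and leaves the choice among the *awake* arms to an adversarial routine.

The routine, called INF, is a version of the algorithm of Audibert & Bubeck (2009). It stores a vector $Z$, initially zero. On its $i$-th call it receives a nonempty set of awake arms and computes the probability vector $x$ that maximizes $2\sqrt i\sum_a\sqrt{x_a}-\langle x,Z\rangle$. It draws $A$ from $q$, the distribution $x$ conditioned on the awake set, and observes the loss $\ell$. It then adds to $Z$ the vector $z$ with $z_a=\ell\,\mathbb 1_{\{A=a\}}/q_a$ for awake arms and $z_a=\ell$ for sleeping arms.

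A play of a sleeping arm is called a *probe*. Let $n(a)$ be the number of probes of $a$ so far and $\hat\mu(a)$ their average loss. Each arm has a function $w_a$ on $[0,1]$ and a *wealth* $W(a)=\int w_a\,d\pi$. Here
$$\pi=\tfrac12\mathrm{Beta}(\tfrac12,\tfrac12)+\tfrac12\pi',$$
where $\pi'$ is any fixed distribution on $[0,1]$, by default the point mass at $1$. To *bet on* $a$ at price $b$ means to probe $a$, observe its loss $\ell$, and multiply $w_a(v)$ by $1-v+v\ell/b$ for every $v$.

**Algorithm 1** BET-INF.

> Set $s=0$ and, for all $a$, $n(a)=0$, $w_a\equiv1$, $G(a)=0$. Start two copies INF₁ and INF₂.
>
> **for** $t=1,2,\dots$
>
> If $\max_aG(a)>\sqrt{Kt}$, the round is a *pause*. INF₂ plays with all arms awake, and nothing else is updated.
>
> Otherwise increase $s$ by one. The round is *step* $s$, and proceeds as follows.
>
> - Arm $a$ is asleep if $n(a)<\sqrt{s/K}$.
> - The *leader* $\hat a$ minimizes $u(a)=\hat\mu(a)+\sqrt{2\ln(s+1)/n(a)}$, with $u(a)=\infty$ if $n(a)=0$.
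> - The price is $b=\min\{1,u(\hat a)+s^{-1/4}\}$, and $L(a)=\frac1b\int v\,w_a(v)\,\pi(dv)$.
>
> 1. If the leader is asleep, probe it without a bet.
> 2. Otherwise, if some sleeping arm has $L(a)<K$, bet on one such arm (a *forced* bet).
> 3. Otherwise the step is *regular*. Select each sleeping arm $a$ with probability $1/L(a)$, exclusively, and bet on the selected arm. With the remaining probability INF₁ plays among the awake arms. In either case add $\ell_t^{A_t}-b$ to $G(a)$ for every sleeping arm $a$.

In a regular step the probabilities $1/L(a)$ sum to less than one and the leader is awake, so the algorithm is well defined.

The design rests on one identity: a bet on $a$ changes its wealth by
$$L(a)\,(\ell_t^a-b).\tag{2}$$
In a regular step the change of $W(a)$ is therefore an importance-weighted estimate of $\ell_t^a-b$. Wealth cannot become negative, which controls the adversarial regret. Its expectation grows at most linearly in time, while in the stochastic regime it grows exponentially in the number of bets on a suboptimal arm. This controls the stochastic regret.

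### Adversarial Regime

**Theorem 1.** *For every adversary and every $t$, BET-INF satisfies $R(t)\le9\sqrt{Kt}$.*

This removes the factor $\sqrt{\ln K}$ from the bound for EXP3++. We have not optimized the constant, which is larger than that of Tsallis-INF.

### Stochastic Regime

**Theorem 2.** *Consider a stochastic instance with $\mu^*>0$. Let $\kappa(a)=0$ if $\pi$ has an atom at $v(a)$, and $\kappa(a)=1$ otherwise. For every suboptimal arm $a$ and all $t\ge3$, BET-INF satisfies*
$$\mathbb E[N_t(a)]\le\frac{\ln t+\frac{\kappa(a)}2\ln\ln t}{D(a)}+C.$$
*In particular,*
$$R(t)\le\sum_{a:\Delta(a)>0}\frac{\Delta(a)}{D(a)}\Big(\ln t+\frac12\ln\ln t\Big)+C.$$
*In the degenerate case $\mu^*=0$, $R(t)=O(\ln t)$.*

### The Price of Robustness

Fix an arm $a$ and the distributions of the other arms, and let $\mu^*\in(0,1)$ be their smallest mean. Let $P_0$ be any distribution on $[0,1]$ with mean $\mu^*$ and variance $\sigma^2>0$. Define
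$$P_v(dx)=\Big(1-v+\frac{vx}{\mu^*}\Big)P_0(dx),\qquad D_v=\mathrm{KL}(P_v\|P_0).$$
Write $\mathbb E_v$ for expectation when arm $a$ has law $P_v$.

For $v\in(0,1)$ arm $a$ is then suboptimal, and the first-order condition in (1) gives $v(a)=v$ and $D(a)=D_v$. The same condition shows that every law with $v(a)<1$ arises in this way: divide it by $1-v(a)+v(a)x/\mu^*$ to obtain $P_0$. If $P_0$ is Bernoulli, then $P_v$ runs through all Bernoulli laws with mean in $(\mu^*,1)$.

**Theorem 3.** *Suppose that an algorithm satisfies $R(t)\le Bt^\alpha$ for every adversary and every $t$, where $\alpha\in(0,1)$. Then the following hold for all $t\ge3$.*

*(i) For every $v\in(0,1)$, $\;D_v\,\mathbb E_v[N_t(a)]\ge\ln t-C$.*

*(ii) For every compact $S\subset(0,1)$ of Lebesgue measure $|S|>0$,*
$$\frac1{|S|}\int_SD_v\,\mathbb E_v[N_t(a)]\,dv\ \ge\ \ln t+\frac12\ln\ln t-C.$$

*Consequently, for any function $g(t)\to\infty$, the set of $v$ such that $D_v\mathbb E_v[N_t(a)]\le\ln t+\frac12\ln\ln t-g(t)$ for all large $t$ has measure zero.*

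Theorem 2 shows that the coefficient $\frac12$ is the right one. It also shows that (i) is tight and that the exceptional null set is unavoidable, because atoms of $\pi'$ remove the $\ln\ln t$ term on any prescribed countable set of values of $v$. The default $\pi'$ removes it for all laws with $v(a)=1$, which are the laws that Theorem 3 does not cover.

## 4. Proofs

The proofs follow the order of the statements.

### The Adversarial Regime

We need the following standard guarantee for INF. A proof is in the appendix.

**Lemma 4.** *Let $m$ be the number of calls to a copy of INF in the first $t$ rounds. For every arm $j$, the expected sum of $\ell^{A}-\ell^j$ over those calls in which $j$ is awake is at most $4\,\mathbb E\sqrt{Km}$.*

Only sleeping arms are probed, so
$$n(a)\le\sqrt{s/K}+1\quad\text{after step }s.\tag{3}$$

*Proof of Theorem 1.* Fix an arm $j$ and split the first $t$ rounds into three groups.

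The first group consists of the pauses and the calls to INF₁ in which $j$ is awake. The two copies are called at most $t$ times in total. By Lemma 4 this group contributes at most $4\sqrt{2Kt}$ to the regret against $j$.

The second group consists of the regular steps in which $j$ is asleep. Write the regret of such a step as $(\ell^A-b)+(b-\ell^j)$. The first terms sum to $G(j)$, which is at most $\sqrt{Kt}+1$ by the rule for pauses. By (2), the expected sum of the second terms equals the expected total decrease of $W(j)$ in these steps. The wealth starts at $1$ and stays nonnegative. Outside this group it changes only at forced bets, each of which adds at most $K$. By (3), the total decrease is at most $1+\sqrt{Kt}+K$.

All remaining rounds are probes, and by (3) there are at most $\sqrt{Kt}+K$ of them. Hence
$$R(t)\le(4\sqrt2+3)\sqrt{Kt}+2K+2.$$
For $t>81K$ we have $2K+2\le\sqrt{Kt}/3$, and $4\sqrt2+3+\frac13<9$. For $t\le81K$ we have $R(t)\le t\le9\sqrt{Kt}$. □

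### The Stochastic Regime

We use the following bound for portfolios of two assets.

**Theorem 5** (Cover & Ordentlich, 1996). *For any $y_1,\dots,y_k\ge0$, the function $w(v)=\prod_{i\le k}(1-v+vy_i)$ satisfies*
$$\max_{v\in[0,1]}w(v)\le2\sqrt{k+1}\int w\,d\,\mathrm{Beta}(\tfrac12,\tfrac12).$$

Thus, after $k$ bets on arm $a$,
$$\ln w_a(v)\le\ln W(a)+\tfrac12\ln(k+1)+\ln4\quad\text{for all }v.\tag{4}$$
If $\pi$ has an atom at $v$, then also $\ln w_a(v)\le\ln W(a)+C$. To compare prices $b,\beta>0$ we use
$$\ln\Big(1-v+\frac{v\ell}b\Big)\ge\ln\Big(1-v+\frac{v\ell}\beta\Big)-\frac{(b-\beta)_+}\beta.\tag{5}$$
This is clear for $b\le\beta$. For $b>\beta$, the argument of the first logarithm is at least $\beta/b$ times that of the second.

Assume that some arm is suboptimal, since otherwise there is nothing to prove. Every run of pauses ends, pauses leave the state of the steps unchanged, and each step sees fresh independent losses. We may therefore analyze the infinite sequence of steps on its own.

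Let $b_s$ be the price in step $s$. Let $W_s(a)$, $G_s(a)$ and $n_s(a)$ be the values after step $s$, and let $k_s(a)$ be the number of bets on $a$ in the first $s$ steps. By (2), the conditional mean of the change of $W(a)$ in step $s$ is
$$\begin{cases}\mu(a)-b_s&\text{in a regular step with $a$ asleep,}\\ L(a)(\mu(a)-b_s),\ \ L(a)<K,&\text{at a forced bet on }a,\\0&\text{otherwise.}\end{cases}\tag{6}$$
In particular,
$$\mathbb E[W_s(a)]\le1+Ks.\tag{7}$$

Call a nonnegative random variable *short* if it has finite mean. If the $s$-th event of a sequence has probability $O(s^{-3})$, then the index of the last event that occurs, taken to be zero if none does, is short.

**Lemma 6.** *There is a short $\tau_1\ge1$ such that in every step $s>\tau_1$ the leader is a best arm and*
$$\mu^*+s^{-1/4}\le b_s\le\mu^*+s^{-1/5}\le\mu^*+\Delta/2.$$

*Proof.* Call step $s$ *valid* if at its start $|\hat\mu(a)-\mu(a)|\le\sqrt{2\ln(s+1)/n(a)}$ for all arms with $n(a)\ge1$. By Hoeffding's inequality and a union bound over $a$ and $n(a)$, step $s$ is invalid with probability at most $2Ks^{-3}$. So the last invalid step $\tau_0$ is short. In a valid step,
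$$b_s\ge\min\{1,\mu(\hat a)+s^{-1/4}\}\ge\mu(\hat a).\tag{8}$$

Fix a best arm $a^*$. Let $M$ count the valid regular steps in which $a^*$ is asleep and the leader is suboptimal. By (6) and (8), the drift of $W(a^*)$ is at most $-\Delta$ in these steps, at most $0$ in other valid steps, and at most $K$ in invalid steps. Since wealth is nonnegative, $\Delta\,\mathbb E[M]\le1+K\,\mathbb E[\tau_0]$. Thus $M$ is short.

Put $\tau_1=\max\{s_0,2\tau_0,4M\}$ for a large constant $s_0$, and let $s>\tau_1$. All steps in $(s/2,s]$ are valid. By (3), at most $\sqrt{Ks}+K\le s/4$ of them are not regular, so more than $M$ of them are regular. In one of these regular steps, either $a^*$ is awake or the leader, which is awake, is a best arm.

Some best arm therefore has at least $\sqrt{s/(2K)}$ probes at the start of step $s$. By validity,
$$b_s\le\mu^*+2\sqrt{2\ln(s+1)}\,(2K/s)^{1/4}+s^{-1/4}\le\mu^*+s^{-1/5}\le\mu^*+\Delta/2$$
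if $s_0$ is large enough. The other two claims now follow from (8). □

**Lemma 7.** *There is a short $\tau\ge\tau_1$ such that every suboptimal arm $a$ is asleep in all steps $s>\tau$ and satisfies $n_s(a)\le C(\sqrt\tau+\ln s)$ for all $s\ge1$.*

*Proof.* Fix a suboptimal arm $a$ and put $\beta=\mu^*+\Delta/2$. Since $\mu(a)>\beta$, there is $v\in(0,1)$ with
$$2\delta:=\mathbb E\ln(1-v+v\ell^a/\beta)>0.$$
The losses $Y_1,Y_2,\dots$ observed at the bets on $a$ are independent copies of $\ell^a$; extend the sequence if it is finite. Let $k^*$ be the last $k$ with $\sum_{i\le k}\ln(1-v+vY_i/\beta)<\delta k$. The summands are bounded, so $(k^*)^2$ is short by Hoeffding's inequality. Let $\tau_2$ be the last $s$ with $W_s(a)>s^4$. It is short by (7) and Markov's inequality.

By (3), arm $a$ is probed at most $\sqrt{\tau_1}+1$ times up to step $\tau_1$. By Lemma 6, all its later probes are bets at prices at most $\beta$. If $s>\tau_2$ and $k_s(a)>k^*$, then (5) and (4) give
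$$\delta k_s(a)-\frac{\sqrt{\tau_1}+1}\beta\le\ln w_a(v)\le4\ln s+\tfrac12\ln(s+1)+\ln4.$$
If $s\le\tau_2$, then $n_s(a)\le\sqrt{\tau_2}+1$ by (3). In all cases
$$n_s(a)\le C(\sqrt{\tau_a}+\ln s),\qquad\tau_a=(k^*)^2+\tau_1+\tau_2.$$
The right side is below $\sqrt{s/K}$ once $s>C'\tau_a$, for a constant $C'\ge1$. Take $\tau$ to be the maximum of $C'\tau_a$ over the suboptimal arms. □

*Proof of Theorem 2.* We treat pauses and steps separately.

*Pauses.* Fix an arm $j$ and a step $s$. Let $I$ be the set of regular steps $r\le s$ in which $j$ is asleep. Let $\xi_r$ be the loss observed in step $r$ minus the mean of the arm played. After step $\tau$, suboptimal arms are played only as probes, and $b_r\ge\mu^*+s^{-1/4}$. Lemma 7 therefore gives
$$G_s(j)\le\sum_{r\in I}(\xi_r-s^{-1/4})+2\tau+C(\sqrt\tau+\ln s).$$
Membership in $I$ is decided before the step is played. By Hoeffding's lemma, the exponential of $8s^{-1/4}$ times the sum has mean at most one. So the sum exceeds $\sqrt s/2$ with probability at most $\exp(-4s^{1/4})$. It follows that there is a short $\tau'$ with $\max_jG_s(j)\le\sqrt s$ for all $s>\tau'$.

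Suppose that round $t$ is a pause preceded by $s$ steps. Then
$$\sqrt s\le\sqrt{Kt}<\max_jG_s(j)\le s,$$
which forces $s\le\tau'$ and $\sqrt{Kt}<\tau'$. Hence the total number $m$ of pauses satisfies $\sqrt{Km}\le\tau'$. By Lemma 4, the expected number of plays of a suboptimal arm $a$ in pauses is at most $4\,\mathbb E[\tau']/\Delta(a)$.

*Steps.* The first $t$ rounds contain at most $t$ steps. By Lemmas 6 and 7, arm $a$ is played in them at most $\tau+k_t(a)$ times, and
$$\mathbb E[k_t(a)]\le C\ln(t+1).\tag{9}$$
This proves the claim for $\mu^*=0$.

Let $\mu^*>0$. Splitting the steps into dyadic ranges, Lemma 6 and (9) give
$$\mathbb E\sum_{s:\text{ bet on }a}(b_s-\mu^*)_+\le\mathbb E[\tau_1]+\sum_{i\ge0}2^{-i/5}\,\mathbb E[k_{2^{i+1}}(a)]<\infty.$$
Apply (5) with $\beta=\mu^*$ and $v=v(a)$. The variable $\ln(1-v+v\ell^a/\mu^*)$ is bounded above and has mean $D(a)$, so it is integrable. By Wald's identity, after step $t$,
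$$\mathbb E\ln w_a(v(a))\ge D(a)\,\mathbb E[k_t(a)]-C.$$
On the other hand, (4) or its version for atoms, Jensen's inequality, (7) and (9) give
$$\mathbb E\ln w_a(v(a))\le\ln(1+Kt)+\frac{\kappa(a)}2\ln\big(1+C\ln(t+1)\big)+C.$$
The two inequalities prove the theorem. □

### The Price of Robustness

Put $y(x)=x/\mu^*-1$, so that $P_v=(1+vy)P_0$. The mean of $P_v$ is $\mu^*+\gamma v$, where $\gamma=\sigma^2/\mu^*$. Let $\varepsilon_0=\mu^*/2$. For $|\varepsilon|\le\varepsilon_0$ we have $|\varepsilon y|\le\frac12$, so $P_\varepsilon$ is a distribution also when $\varepsilon$ is negative.

Draw $v$ from a prior with compact support in $(0,1)$ and run the algorithm on the resulting instance. From now on $\mathbb P$ and $\mathbb E$ refer to this experiment. Let $h_s$ be the history of actions and observed losses in the first $s$ rounds. Let $p_s$ be the probability that the algorithm plays $a$ after $h_{s-1}$. As a function of the history, $p_s$ does not depend on the environment.

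Since $P_v$ is affine in $v$, the law of $\ell_s^a$ given $h_{s-1}$ is $P_{\bar v_s}$, where $\bar v_s=\mathbb E[v\mid h_{s-1}]$. By compactness, $D_{\bar v_s}\ge d$ for a constant $d>0$. Define
$$J(t)=\sum_{s\le t}\mathbb E[p_sD_{\bar v_s}],\qquad F(t)=J(t)-\ln t.$$
The main task is to bound $F$ from below.

The role of wealth is played by the regret that an adversary could still inflict. Consider adversaries that leave the other arms unchanged and draw $\ell_s^a$ from $P_\varepsilon$, with $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$ chosen as a function of $h_{s-1}$. The conditional regret against $a$ in round $s$ is then at least $-\gamma\varepsilon(1-p_s)$. For a horizon $T$, define functions of the history by $V_T^T=0$ and
$$V_{s-1}^T=\max_{|\varepsilon|\le\varepsilon_0}\Big\{-\gamma\varepsilon(1-p_s)+\mathbb E_\varepsilon[V_s^T\mid h_{s-1}]\Big\}.\tag{10}$$
The expression is affine in $\varepsilon$, so the maximum is attained at an endpoint and is measurable. The choice $\varepsilon=0$ shows that $V_s^T\ge0$. By backward induction, $V_s^T$ is nondecreasing in $T$.

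**Lemma 8.** *Let $u\ge1$, $U_s=u+V_s^T$ and $f(s)=J(s)-\mathbb E\ln U_s$ for $s\le T$.*

*(a) $\mathbb E[U_s]\le u+s+BT^\alpha$.*

*(b) For $|\varepsilon|\le\varepsilon_0$,*
$$\mathbb E\ln\frac{U_s}{U_{s-1}}\le\mathbb E\big[p_s\,\mathrm{KL}(P_{\bar v_s}\|P_\varepsilon)\big]+\gamma\varepsilon\,\mathbb E\Big[\frac{1-p_s}{U_{s-1}}\Big].$$
*In particular, $f$ is nondecreasing.*

*(c) $f(s)\le F(t)+C$ whenever $2\le2s\le t\le T$, with $C$ independent of $u$ and $T$.*

*Proof.* (a) An adversary can draw $v$ from the prior, use $P_v$ for $s$ rounds, and then follow the maximizers in (10). The regret at time $T$ is at least $-s+\mathbb E[V_s^T]$, and by assumption it is at most $BT^\alpha$.

(b) Given $h_{s-1}$, compare the law of the next action and observation with the law it would have if $\ell_s^a\sim P_\varepsilon$. Their KL divergence is $p_s\mathrm{KL}(P_{\bar v_s}\|P_\varepsilon)$. By a change of measure and Jensen's inequality,
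$$\mathbb E\Big[\ln\frac{U_s}{U_{s-1}}\,\Big|\,h_{s-1}\Big]\le p_s\mathrm{KL}(P_{\bar v_s}\|P_\varepsilon)+\ln\frac{\mathbb E_\varepsilon[U_s\mid h_{s-1}]}{U_{s-1}}.$$
By (10), the last numerator is at most $U_{s-1}+\gamma\varepsilon(1-p_s)$. Now use $\ln(1+x)\le x$. Monotonicity of $f$ is the case $\varepsilon=0$.

(c) For an integer $r\in[t/2,t]$, let $k_r$ be the number of plays of $a$ in rounds $r+1,\dots,t$. Let $g_r$ be the number of these rounds that precede the first such play, with $g_r=t-r$ if there is none.

The law of $g_r$ given $h_r$ does not depend on the later losses of $a$. Using $\varepsilon=-\varepsilon_0$ throughout therefore gives $V_r^T\ge\gamma\varepsilon_0\mathbb E[g_r\mid h_r]$. By Jensen's inequality, $\mathbb E\ln U_r\ge\mathbb E\ln(1+g_r)-C$. Also $J(t)-J(r)\ge d\,\mathbb E[k_r]$. Hence
$$f(r)\le J(t)-\mathbb E\big[\ln(1+g_r)+dk_r\big]+C.$$
On each trajectory the pair $(g_r,k_r)$ determines $r$. Average over the at least $t/2$ values of $r$ and apply Jensen's inequality again:
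$$\operatorname{avg}_r\big[\ln(1+g_r)+dk_r\big]\ge-2\ln\Big(\frac2t\sum_{g=0}^t\sum_{k\ge0}\frac{e^{-dk/2}}{\sqrt{1+g}}\Big)\ge\ln t-C.$$
So $f(r)\le F(t)+C$ for some $r\ge t/2$, and $f(s)\le f(r)$. □

One horizon $T$ is useful only between times $T^\alpha$ and $T$. Reaching time $t$ thus requires about $\ln\ln t$ horizons, and losing a constant at each change would erase the term we are after. The next lemma shows that the losses are summable.

**Lemma 9.** $\inf_tF(t)>-\infty$.

*Proof.* Let $\rho=\alpha^{-1/2}>1$ and $t_i=\lceil\exp(\rho^i)\rceil$, so that $t_{i+2}^\alpha\le2t_i$. We consider only $i$ larger than a suitable constant. Let $U^i$ and $f_i$ be the objects of Lemma 8 for $T=t_{i+2}$ and $u=t_i$. Then $U_s^i\le U_s^{i+1}$. Lemma 8 and Jensen's inequality give
$$\mathbb E[U_s^i]\le Cs\quad\text{and}\quad f_i(s)\ge F(s)-C\qquad(t_i\le s\le t_{i+2}),\tag{11}$$
$$f_i(s)\le F(t)+C\qquad(2\le 2s\le t\le t_{i+2}).\tag{12}$$
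Together they imply $F(t_{i+1})\ge F(t_i)-C$, and hence the crude bound $F(t_i)\ge-Ci$.

Put $x_i=f_i(t_{i+1})$. We claim that
$$x_{i+1}<0\quad\Longrightarrow\quad x_{i+1}\ge x_i-C\sqrt i\,\rho^{-i/4}.\tag{13}$$

Suppose that $x_{i+1}<0$. By (11), $F(t_{i+2})\le C$, so $J(t_{i+2})\le C\rho^i$. By (11), (12), monotonicity and the crude bound, both $f_i$ and $f_{i+1}$ lie in $[-Ci,C]$ between times $t_{i+1}$ and $\lfloor t_{i+2}/2\rfloor$. Let $I$ be the set of integers $s$ with $t_{i+1}\le s<\lfloor t_{i+2}/2\rfloor$.

For $0<\varepsilon\le\varepsilon_0$ and any posterior mean $\bar v$,
$$\mathrm{KL}(P_{\bar v}\|P_\varepsilon)+\mathrm{KL}(P_{\bar v}\|P_{-\varepsilon})=2D_{\bar v}-\int\ln(1-\varepsilon^2y^2)\,dP_{\bar v}\le(2+C\varepsilon^2)D_{\bar v},$$
where we used $D_{\bar v}\ge d$. Apply Lemma 8(b) in round $s+1$ to $U^{i+1}$ with $\varepsilon$ and to $U^i$ with $-\varepsilon$. Add the two inequalities and sum over $s\in I$. Since $f_i+f_{i+1}$ increases by at most $Ci$ over this range,
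$$\gamma\varepsilon\sum_{s\in I}\mathbb E\Big[(1-p_{s+1})\Big(\frac1{U_s^i}-\frac1{U_s^{i+1}}\Big)\Big]\le Ci+C\varepsilon^2\rho^i.$$
Moreover, $\sum_{s\in I}\mathbb E[p_{s+1}/U_s^i]\le J(t_{i+2})/(d\,t_i)\le C$. Taking $\varepsilon=\rho^{-i/2}$ yields
$$Q:=\sum_{s\in I}\mathbb E\Big[\frac1{U_s^i}-\frac1{U_s^{i+1}}\Big]\le Ci\rho^{i/2}.$$

For $z\ge1$ we have $\ln z\le\sqrt{z-1}$. By Cauchy–Schwarz and (11), for $s\in I$,
$$f_i(s)-f_{i+1}(s)=\mathbb E\ln\frac{U_s^{i+1}}{U_s^i}\le\Big(Cs\,\mathbb E\Big[\frac1{U_s^i}-\frac1{U_s^{i+1}}\Big]\Big)^{1/2}.$$
Let $H=\sum_{s\in I}1/s$, so that $H\ge\rho^i/C$. For some $s\in I$ the last expectation is at most $Q/(sH)$. For this $s$,
$$f_i(s)-f_{i+1}(s)\le C\sqrt{Q/H}\le C\sqrt i\,\rho^{-i/4}.$$
By monotonicity, $x_{i+1}\ge f_{i+1}(s)$ and $f_i(s)\ge x_i$. This proves (13).

The errors in (13) are summable, so $\inf_i x_i>-\infty$. By (12), $F(t)\ge x_i-C$ for $2t_{i+1}\le t\le t_{i+2}$. For $t_{i+2}\le t\le2t_{i+2}$ we have $F(t)\ge F(t_{i+2})-\ln2$, because $J$ is nondecreasing. These ranges cover all large $t$. □

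*Proof of Theorem 3.* For (i), take the prior to be the point mass at $v$. Then $J(t)=D_v\mathbb E_v[N_t(a)]$, and Lemma 9 applies.

For (ii), take the uniform prior on $S$. It suffices to consider large $t$. Let $X_1,X_2,\dots$ be the losses returned by successive plays of $a$, generated in advance and independent given $v$. Put
$$\hat v_n=\mathbb E[v\mid X_1,\dots,X_{n-1}],\qquad\zeta_n=\mathrm{KL}(P_v\|P_{\hat v_n}).$$
By compactness, $0\le\zeta_n\le C$.

Since $P_{\bar v_s}$ is the posterior mixture of the laws $P_v$,
$$\mathbb E[D_v\mid h_{s-1}]=D_{\bar v_s}+\mathbb E[\mathrm{KL}(P_v\|P_{\bar v_s})\mid h_{s-1}].$$
The action $A_s$ is independent of $v$ given $h_{s-1}$, and $\bar v_s=\hat v_n$ at the $n$-th play of $a$. So for every integer $m\ge1$,
$$\mathbb E[D_vN_t(a)]=J(t)+\mathbb E\sum_{n\le N_t(a)}\zeta_n\ \ge\ J(t)+\sum_{n\le m}\mathbb E[\zeta_n]-Cm\,\mathbb P[N_t(a)<m].\tag{14}$$

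By the chain rule, $\sum_{n\le m}\mathbb E[\zeta_n]$ is the mutual information between $v$ and $X_1,\dots,X_m$. The estimate $(\frac1m\sum_nX_n-\mu^*)/\gamma$ of $v$ has mean squared error at most $1/(4\gamma^2m)$. The Gaussian law maximizes differential entropy for a given second moment, so the conditional entropy of $v$ is at most $C-\frac12\ln m$. Its prior entropy is $\ln|S|$. Hence
$$\sum_{n\le m}\mathbb E[\zeta_n]\ge\tfrac12\ln m-C.$$

If arm $a$ has law $P_{-\varepsilon_0}$, it is the best arm by a margin $\gamma\varepsilon_0$. The regret assumption then bounds the probability of $N_t(a)<m$ by $Ct^{\alpha-1}$, for $m\le t/2$. Since $dP_v/dP_{-\varepsilon_0}\le2/\mu^*$, a change of measure gives
$$\mathbb P[N_t(a)<m]\le C(2/\mu^*)^m\,t^{\alpha-1}.$$
Choose $m=\big\lceil\frac{(1-\alpha)\ln t}{2\ln(2/\mu^*)}\big\rceil$. The last term of (14) is then bounded, and $\ln m\ge\ln\ln t-C$. With Lemma 9 this proves (ii).

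Finally, suppose that the set in the last claim has positive measure. Then, for some $t_0$, its defining inequality holds for all $t\ge t_0$ on a compact set of positive measure. This contradicts (ii). □

## 5. Discussion

An algorithm that is safe against adaptive adversaries can leave an arm unplayed for about $t$ rounds only if it holds wealth of order $t$ against that arm. A bettor who knows the best stake earns this wealth in $\ln t/D(a)$ bets. A bettor who must learn the stake loses $\frac12\ln k$ in log-wealth over $k$ bets. With $k$ of order $\ln t$, this gives the term $\frac12\ln\ln t$ in both of our bounds.

Some questions remain. The lower bound uses adaptive adversaries, and we do not know the second-order term when only oblivious adversaries must be handled. We have not tracked the additive constant of Theorem 2. Finally, we have not analyzed BET-INF in the two intermediate regimes of Seldin & Slivkins (2014), where it is covered only by Theorem 1.

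## A. Proof of Lemma 4

Let $\Psi_i(Z)$ be the maximum of $2\sqrt i\sum_a\sqrt{x_a}-\langle x,Z\rangle$ over probability vectors $x$. By Lagrange duality, for $i\ge1$,
$$\Psi_i(Z)=\min_{\lambda>-\min_aZ_a}\Big\{\lambda+\sum_a\frac i{Z_a+\lambda}\Big\},$$
and the maximizer is $x_a=i/(Z_a+\lambda)^2$ at the optimal $\lambda$.

Keep this $\lambda$ and use $1/(c+z)\le1/c-z/c^2+z^2/c^3$, valid for $c>0$ and $z\ge0$. This gives
$$\Psi_i(Z+z)\le\Psi_i(Z)-\langle x,z\rangle+\frac1{\sqrt i}\sum_ax_a^{3/2}z_a^2.$$
Also $\Psi_i\le\Psi_{i-1}+2\sqrt K(\sqrt i-\sqrt{i-1})$, $\Psi_0(0)=0$ and $\Psi_m(Z)\ge-Z_j$. Summing over the $m$ calls,
$$\sum_{i\le m}\big(\langle x_i,z_i\rangle-z_{i,j}\big)\le2\sqrt{Km}+\sum_{i\le m}\frac1{\sqrt i}\sum_ax_{i,a}^{3/2}z_{i,a}^2.$$

By construction, $\langle x_i,z_i\rangle$ is the observed loss. So the summand on the left vanishes when $j$ is asleep, and it has the same conditional mean as $\ell^A-\ell^j$ when $j$ is awake. The conditional mean of $z_{i,a}^2$ is at most $1/x_{i,a}$ for every arm. Whether a call takes place is decided before its arm is drawn. The expectation of the right side is therefore at most
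$$2\,\mathbb E\sqrt{Km}+\mathbb E\sum_{i\le m}\sqrt{K/i}\le4\,\mathbb E\sqrt{Km}.\qquad\square$$
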